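# A short proof of the (1 − 1/e) guarantee for greedy outbreak monitoring with two-sensor initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals can test only a fraction of their people and surfaces each day. The HaiDetect algorithm of Adhikari et al. allocates a testing budget by greedily extending a collection of initial plans. Its main guarantee is that it detects, in expectation, at least a $1-1/e$ fraction of the simulated outbreaks that an optimal plan detects. Here we give a short, self-contained proof. It holds for arbitrary positive costs and arbitrary finite sets of monitoring rates, provided the initial plans include all feasible plans with at most two sensors. We split an optimal plan into its three most expensive sensors and the rest. Two of the three retain $2/3$ of their joint value, and the cost of the third is enough slack for greedy to recover $1-1/e$ of the value of the rest. Since $2/3>1-1/e$, the guarantee follows. The same proof applies to every nonnegative monotone submodular objective on such a lattice of rates.

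## Author summary

A greedy monitoring strategy can run out of money just before it reaches a valuable sensor. The earlier analyses discussed here estimate the resulting loss and then show that a few valuable sensors, fixed in advance, compensate for it. We fix sensors according to their cost instead. The analysis then falls into two separate parts, each of which meets the required ratio on its own.

## Introduction

Infections acquired in hospitals are easier to contain when they are noticed, but every swab uses resources. Adhikari et al. [1] posed the choice of whom to test, and how often, as a budgeted optimization problem over simulated outbreaks. Their central theoretical result [1, Lemma 4] is that HaiDetect solves this problem within a factor of $1-1/e$.

Guarantees of this kind go back to Nemhauser et al. [2] for equal costs, and Wolsey [3] analyzed the greedy rule for general costs. Khuller et al. [4] reached $1-1/e$ for budgeted coverage by trying every initial set of three elements. Sviridenko [5] extended this to monotone submodular set functions, and Soma et al. [6] extended it to integer lattices.

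For set functions, Feldman et al. [7] and Kulik et al. [8] independently showed that two initial elements suffice. The proof in [7] is the simplest that we know, and recent work continues to build on it [9, 10]. In particular, Jiang et al. [10] attain the same ratio with fewer function evaluations, using different algorithms and a longer analysis.

The proofs in [4–8] start from the most *valuable* part of an optimal solution and use its value to pay for an element that greedy may be unable to afford. In contrast, we start from two of the three most *expensive* sensors and leave the third out of the greedy analysis. No loss term then arises, and we never need to locate the moment at which an optimal sensor becomes unaffordable. To the best of our knowledge this decomposition is new. Its ingredients are classical, and we credit them below.

## Materials and methods

### Sensors and rates

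Let $V$ be a finite set of nodes (people and locations), and let $\mathcal I$ be a finite set of simulated outbreaks. Node $v$ is infected for $\tau(v,i)\ge0$ days in outbreak $i$. It has a cost $\mathbf c[v]>0$ and a finite set of allowed rates in $[0,1]$ that includes $0$.

A *rate vector* $\mathbf r$ assigns an allowed rate to each node. Its cost is $c(\mathbf r)=\sum_v\mathbf c[v]\,\mathbf r[v]$, and it is *feasible* if this is at most the budget $B\ge0$. With the convention $0^0=1$, the expected number of detected outbreaks is

$$R(\mathbf r)=\sum_{i\in\mathcal I}\Big[1-\prod_{v\in V}(1-\mathbf r[v])^{\tau(v,i)}\Big].$$

**Problem 1** (from [1]). *Find a feasible rate vector $\mathbf r^*$ that maximizes $R$.*

A *sensor* is a rate vector with exactly one nonzero entry, that is, a node together with a rate. The *sensors of* $\mathbf r$ are those given by its nonzero entries, so their costs add up to $c(\mathbf r)$. We write $\vee$ for the entrywise maximum and

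$$R(\mathbf z\mid\mathbf x)=R(\mathbf x\vee\mathbf z)-R(\mathbf x)$$

for the *gain* of $\mathbf z$ at $\mathbf x$.

### The algorithm

A sensor $\mathbf z$ is a *candidate* at $\mathbf x$ if $\mathbf x\vee\mathbf z$ is feasible and differs from $\mathbf x$. Its *average marginal gain* is $R(\mathbf z\mid\mathbf x)$ divided by the added cost $c(\mathbf x\vee\mathbf z)-c(\mathbf x)$. In this notation, the algorithm of [1] reads as follows.

**Algorithm 1** HaiDetect

```
Require: outbreaks I, budget B, a family of feasible initial vectors
1: for each initial vector s do
2:     x ← s
3:     while there is a candidate at x do
4:         pick a candidate z of largest average marginal gain
5:         x ← x ∨ z
6: return the best of the final vectors x
```

Ties are broken arbitrarily. Every run is finite, because each step raises a rate. The pseudocode in [1] deletes sensors once they become infeasible. This is equivalent, since a sensor that does not fit at $\mathbf x$ does not fit at any larger vector.

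The main text of [1] loops over feasible initial vectors without specifying a size limit. Trying all of them would include $\mathbf r^*$ itself, so the substance of the guarantee is that a small family suffices. We require only the vectors with at most two sensors. Our theorem therefore covers the literal reading as well as the three-sensor enumeration of [6].

### Our method

We need just one property of the objective, namely diminishing returns.

**Lemma 1.** *We have $R(\mathbf 0)=0$, and for all rate vectors $\mathbf x\le\mathbf x'$ and $\mathbf z$,*

$$R(\mathbf z\mid\mathbf x)\ \ge\ R(\mathbf z\mid\mathbf x')\ \ge\ 0.\tag{1}$$

The next lemma handles the expensive part of an optimal solution.

**Lemma 2.** *If $\mathbf h$ has three sensors, then deleting a suitable one leaves a vector $\mathbf s$ with $R(\mathbf s)\ge\frac23R(\mathbf h)$.*

The deleted sensor frees some budget. The following lemma shows that greedy competes with any target $\mathbf y$, as long as the budget covers $\mathbf y$ with room for one more of its sensors.

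**Lemma 3.** *Let $\mathbf s$ be feasible, and let $\mathbf y$ be a rate vector such that $c(\mathbf s)+c(\mathbf y)+c(\mathbf z)\le B$ for every sensor $\mathbf z$ of $\mathbf y$. Then the run started at $\mathbf s$ ends with value at least $R(\mathbf s)+(1-1/e)\,R(\mathbf y\mid\mathbf s)$.*

Taking $\mathbf h$ to be the three most expensive sensors of $\mathbf r^*$, and $\mathbf y$ to be the rest, gives the main result.

**Theorem 4.** *In Problem 1, with positive costs and finite sets of rates, suppose the initial vectors include every feasible vector with at most two sensors. Then HaiDetect returns a feasible $\hat{\mathbf r}$ with $R(\hat{\mathbf r})\ge(1-1/e)\,R(\mathbf r^*)$.*

All four statements are proved in S1 Text below, without appeal to any outside result.

## Results

### Comparison with earlier proofs

Our baseline is the set-function proof of Feldman et al. [7, Lemmas 4–6]. Table 1 shows where the two arguments differ. Both use the standard exponential decay of the greedy gap, and both treat optima with very few elements separately.

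**Table 1. Steps of the two proofs.**

| Step | Feldman et al. [7] | This paper |
|---|---|---|
| Initial pair | Most valuable pair $Y$ in the optimum | Two of the three most expensive sensors |
| Element set aside | First optimal element $w$ that stops fitting | The third sensor, fixed before the run |
| Cases on the run | Whether $w$ exists | None |
| Greedy bound | Contains a loss term for $w$ | Has no loss term |
| Final step | Prove that the gain of $w$ is at most half the value of $Y$, then offset the loss against the surplus from $Y$ | Add two bounds and use $2/3>1-1/e$ |

The proof of Kulik et al. [8] is longer than either. It uses a piecewise exponential bounding function, a differential comparison, the log-sum inequality and three cases.

### Other objectives

The simplification does not depend on the form of $R$. Let $f$ be any nonnegative monotone function on the rate vectors that is lattice submodular, meaning $f(\mathbf a)+f(\mathbf b)\ge f(\mathbf a\vee\mathbf b)+f(\mathbf a\wedge\mathbf b)$, where $\wedge$ is the entrywise minimum. For $\mathbf x\le\mathbf x'$,

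$$f(\mathbf x\vee\mathbf z)+f(\mathbf x')\ \ge\ f(\mathbf x'\vee\mathbf z)+f\big((\mathbf x\vee\mathbf z)\wedge\mathbf x'\big)\ \ge\ f(\mathbf x'\vee\mathbf z)+f(\mathbf x).$$

So $f-f(\mathbf 0)$ satisfies Lemma 1, which is all that the other proofs use. Since $f(\mathbf 0)\ge0$, Theorem 4 holds for $f$. With rates in $\{0,1\}$, this is the approximation guarantee of [7, 8] in full generality.

### Other conventions

One could divide the gain by the full cost $c(\mathbf z)$ rather than the added cost, as the online bound in [1] does. The proof of Lemma 3 covers this rule too, because the added cost is at most $c(\mathbf z)$.

Nodes of cost zero can be set to their highest rates in advance. If $\mathbf x_0$ is the resulting vector, apply the theorem to $R(\,\cdot\mid\mathbf x_0)$ on the remaining nodes and add $R(\mathbf x_0)$ back.

### Number of initial sensors

The number two in Theorem 4 cannot be lowered, as an example of Kulik et al. [8] shows in our setting. Take three nodes with rates $\{0,1\}$ and costs $8,8,1$, and let $B=16$. Let them be the only infected node in $8$, $8$ and $2$ outbreaks, respectively.

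The first two nodes together detect $16$ outbreaks. A run started with at most one sensor contains the cheap node before it can complete this pair, so it detects only $10$. The ratio $10/16$ is below $1-1/e$.

## Discussion

The proof explains why pairs are enough. Giving up one of $k+1$ expensive sensors retains a fraction $k/(k+1)$ of their value, and $k=2$ is the first value for which this fraction reaches $1-1/e$.

Several ingredients come from earlier work. Lemma 1 uses the familiar device of fixing the randomness in advance to obtain a coverage function, as in Kempe et al. [11]. Lemma 3 is the greedy estimate of [2–5], in a form close to [7, Lemma 5]. Setting aside an expensive optimal element appears in [7, 8, 12], and a two-out-of-three bound appears within the case analysis of [8]. Our contribution is to choose both the initial pair and the omitted sensor from the three most expensive sensors, which separates the two estimates.

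The ratio and the sufficiency of pairs for set functions were already known; what we offer is the simpler proof. As in [1], the guarantee concerns the given simulations and the detection objective. We make no claim about the detection-time objective or the running-time bound of [1]. Our description of [1] is based on its main text.

## Conclusion

With finite sets of rates and initial vectors of up to two sensors, the guarantee for HaiDetect follows from splitting an optimal plan by cost. The initial vector secures $2/3$ of the expensive part, and greedy secures $1-1/e$ of the remainder.

## Supporting information

### S1 Text. Appendix: Complete proofs

**Proof of Lemma 1.** Clearly $R(\mathbf 0)=0$. In $\mathcal I\times[0,1)^V$, a disjoint union of unit cubes, let

$$A(\mathbf r)=\big\{(i,\mathbf u):\ \mathbf u[v]<1-(1-\mathbf r[v])^{\tau(v,i)}\text{ for some }v\big\}.$$

In cube $i$, the complement of $A(\mathbf r)$ is a box with sides $(1-\mathbf r[v])^{\tau(v,i)}$. Hence $A(\mathbf r)$ has volume $R(\mathbf r)$. Each threshold is nondecreasing in $\mathbf r[v]$, so $A(\mathbf x\vee\mathbf z)=A(\mathbf x)\cup A(\mathbf z)$. Thus $R(\mathbf z\mid\mathbf x)$ is the volume of $A(\mathbf z)\setminus A(\mathbf x)$, which is nonnegative and can only shrink as $\mathbf x$ grows. ∎

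**Proof of Lemma 2.** Add the three sensors to $\mathbf 0$ one at a time. Their gains sum to $R(\mathbf h)$. Now repeat this in the same order, skipping a sensor whose gain was smallest. By (1), the other two gains do not decrease, so they sum to at least $\frac23R(\mathbf h)$. ∎

**Proof of Lemma 3.** Put $G=R(\mathbf y\mid\mathbf s)$ and $C=c(\mathbf y)$. By (1), no step lowers $R$, so we may assume $G>0$, and hence $C>0$. For the current vector $\mathbf x\ge\mathbf s$, define the gap $g=R(\mathbf s\vee\mathbf y)-R(\mathbf x)$ and the amount spent $t=c(\mathbf x)-c(\mathbf s)$. At the start,

$$g\le G\,e^{-t/C}.\tag{2}$$

We show that whenever (2) holds and $g>G/e$, the run takes another step and (2) still holds afterwards. Since the run is finite, it must then reach $g\le G/e$, which proves the lemma.

The two conditions give $t<C$. So every sensor $\mathbf z$ of $\mathbf y$ fits, because

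$$c(\mathbf x\vee\mathbf z)\le c(\mathbf x)+c(\mathbf z)<c(\mathbf s)+C+c(\mathbf z)\le B.$$

Adding these sensors to $\mathbf x$ one at a time and using (1), we get

$$g\ \le\ R(\mathbf y\mid\mathbf x)\ \le\ \sum_{\mathbf z}R(\mathbf z\mid\mathbf x).$$

Their costs sum to $C$, so one of them has $R(\mathbf z\mid\mathbf x)\ge(g/C)\,c(\mathbf z)>0$. This sensor is a candidate. Its added cost is at most $c(\mathbf z)$, so its average marginal gain is at least $g/C$.

The run therefore takes a step, of some added cost $d$, that gains at least $dg/C$. The new gap is at most

$$g\,(1-d/C)\ \le\ g\,e^{-d/C}\ \le\ G\,e^{-(t+d)/C}.\qquad∎$$

**Proof of Theorem 4.** Every run stays feasible and never lowers $R$. If $\mathbf r^*$ has at most two sensors, it is an initial vector and we are done.

Otherwise write $\mathbf r^*=\mathbf h\vee\mathbf y$, where $\mathbf h$ consists of the three most expensive sensors of $\mathbf r^*$ and $\mathbf y$ consists of the others. Obtain $\mathbf s$ from $\mathbf h$ by Lemma 2. It is feasible and has two sensors, so it is an initial vector. The deleted sensor costs at least as much as any sensor $\mathbf z$ of $\mathbf y$, so

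$$c(\mathbf s)+c(\mathbf y)+c(\mathbf z)\le c(\mathbf r^*)\le B.$$

By Lemma 3, then Lemma 2 and (1), and finally $e<3$,

$$R(\hat{\mathbf r})\ \ge\ R(\mathbf s)+\Big(1-\frac1e\Big)R(\mathbf y\mid\mathbf s)\ \ge\ \frac23R(\mathbf h)+\Big(1-\frac1e\Big)R(\mathbf y\mid\mathbf h)\ \ge\ \Big(1-\frac1e\Big)R(\mathbf r^*).\qquad∎$$
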